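# The Price of an Overall Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overall prior is meant to reproduce, approximately, the reference posteriors of several quantities at once. We ask how large a discrepancy is unavoidable when every prior is allowed and the approximation must hold at every parameter value. For general models, at any sample size, one proper prior comes within $\log K$ nats of $K$ reference posteriors, apart from a local cost computed for each quantity separately. Both terms are necessary. For a multinomial sample of size $n$ with $m$ cells, the unavoidable discrepancy is $\log\{m/\min(n,\log m)\}+O(1)$, so the Dirichlet prior with parameters $1/m$ is asymptotically minimax among all priors. For $m$ normal means and their norm it is of order $\sqrt m$, whereas every spherically symmetric prior incurs at least order $m$. In both problems an explicit hierarchical prior attains the stated bound.

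## 1 Introduction

### 1.1 The problem

Let $x$ have density $p(x\mid\omega)$, $\omega\in\Omega$, and let $\theta_1(\omega),\dots,\theta_K(\omega)$ be quantities of interest. Reference analysis (Bernardo, 1979) gives each $\theta_i$ a posterior $q_i(\cdot\mid x)$, usually from a different prior for each $i$. Berger, Bernardo and Sun (2015a), henceforth BBS, seek one prior $\pi$ to replace them all. They assess it through the Kullback–Leibler divergences and their sampling expectations,

$$
\kappa_i(\pi\mid x)=\mathrm{KL}\{q_i(\cdot\mid x)\,\|\,\pi(\theta_i\in\cdot\mid x)\},\qquad \rho_i(\pi\mid\omega)=\mathrm E_\omega\,\kappa_i(\pi\mid x),
$$

where $\mathrm{KL}(Q\|P)=\int\log(dQ/dP)\,dQ$.

Choosing the best member of a candidate family does not reveal how much of the remaining discrepancy is due to the family, and how much to conflict among the reference posteriors themselves. The following definition isolates the second part. A *prior* is any $\sigma$-finite measure for which $p_\pi(x)=\int p(x\mid\omega)\,\pi(d\omega)$ is positive and finite almost everywhere.

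**Definition 1.** The *maximum reference risk* of $\pi$ and the *price of an overall prior* are

$$
R(\pi)=\max_i\,\sup_\omega\,\rho_i(\pi\mid\omega),\qquad V=\inf_\pi R(\pi).
$$

Our aim is to find how $V$ depends on the number of quantities and on the dimension of the model. Two examples from BBS will be followed throughout.

**Example 1.1. Multinomial.** The data are $n$ observations in $m\ge3$ cells, and all cell probabilities are of interest. Here $q_i=\mathrm{Be}(x_i+\frac12,n-x_i+\frac12)$ (Berger and Bernardo, 1992). Numerical minimization over symmetric Dirichlet priors $\mathrm{Di}(a)$ leads BBS to $a\approx1/m$, a choice that goes back to Perks (1947).

**Example 1.2. Multi-normal means.** Here $x\sim\mathrm N(\mu,I_m)$, and the quantities are $\mu_1,\dots,\mu_m$ and $r=|\mu|$. The reference posterior of $\mu_i$ is $\mathrm N(x_i,1)$, and that of $r$ comes from the prior $|\mu|^{1-m}$. BBS recommend taking the $\mu_i$ to be independent $\mathrm N(0,\tau^2)$, with hyperprior $d\tau^2/(1+\tau^2)$.

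### 1.2 Background

#### 1.2.1 The reference distance

BBS integrate each $\rho_i$ against the corresponding reference prior, and minimize a weighted sum of the results over a parametric family. Rousseau (2015) proposes a large-sample version for fixed regular models. When the reference priors are proper, the weighted sum is at most $R(\pi)$, so our upper bounds apply to it. Our lower bounds concern the worst case only.

Berger, Bernardo and Sun (2015b) suggest that one can hope at most for a prior that is reasonable for every quantity of interest. The price $V$ measures how far that hope can be met. We know of no earlier finite-sample bounds on these risks over all priors.

#### 1.2.2 Conflicts between quantities of interest

Stein (1959) showed that the constant prior fails for $r$, and Wilkinson (1977) discussed the resulting noncoherence of fiducial distributions. Efron (1973) observed that the hierarchical remedy overshrinks an isolated large mean; see also Efron and Morris (1972). Bhadra et al. (2016) advocate global-local priors for these problems, on the basis of regular variation and simulations. All of this concerns particular procedures.

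Bickel and Ritov (2003) and Ritov et al. (2014) give impossibility results for all plug-in or Bayes estimators. These concern convergence rates for infinite classes of functionals in infinite-dimensional models.

#### 1.2.3 Priors from fixed points

Müller and Norets (2016) and Duanmu, Roy and Smith (2020) use fixed-point theorems to obtain priors whose credible sets have frequentist coverage. An earlier use of the device is the neutral measure of Levin (1976). We borrow this idea. In those arguments, the prior is itself the distribution with respect to which performance is averaged. That cannot work here, since a point mass has infinite reference risk even at its own support. We instead average over pairs of a quantity and a parameter value, and attach a separate local prior to each pair.

### 1.3 Three results

**General models.** Theorem 2.1 gives $V\le\log K+\sup_{i,\omega}\gamma_i(\omega)$. The local cost $\gamma_i(\omega)$ involves only one quantity and one parameter value.

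**Multinomial (continued).** Theorem 3.1 determines $V$ to within an additive constant, uniformly in $m$ and $n$. It shows that $R(\mathrm{Di}(1/m))/V\to1$ as $m\to\infty$.

**Multi-normal means (continued).** Here $V$ is of order $\sqrt m$, and the conflict between $r$ and a single mean already forces this. The recommended hierarchical prior has $R(\pi)\ge m/120$ for large $m$. For $r$ together with the worst list of $K\le e^m$ linear functions, the price is of order $\sqrt m+\log K$ (Theorem 4.1). Thus both terms of the general bound can be sharp in one model.

### 1.4 Outline of the paper

Section 2 proves the general bound. Sections 3 and 4 treat the two examples, and Section 5 discusses the results. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 A bound for general models

We use two standard facts repeatedly. The first is the Donsker–Varadhan inequality: for $q_i$-integrable $g$,

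$$
\log \mathrm E_\pi[e^{g(\theta_i)}\mid x]\ \ge\ \int g\,dq_i(\cdot\mid x)-\kappa_i(\pi\mid x).\tag{1}
$$

The second is that KL is jointly convex and, for probability measures with $P\ge\alpha P'$,

$$
\mathrm{KL}(Q\|P)\le \mathrm{KL}(Q\|P')+\log(1/\alpha).\tag{2}
$$

### 2.1 The local cost

Write $P_\omega$ for the sampling distribution, and $P_\nu$ for its mixture under $\nu$.

**Definition 2.** The *local cost* of $\theta_i$ at $\omega$ is

$$
\gamma_i(\omega)=\inf_\nu\{\mathrm{KL}(P_\omega\|P_\nu)+\rho_i(\nu\mid\omega)\},
$$

where $\nu$ ranges over probability measures on $\Omega$ for which the first term is finite.

The measure $\nu$ may depend on both $i$ and $\omega$. In particular, it may fix all nuisance parameters at their true values.

**Example 2.1. Multi-normal means (continued).** For a unit vector $u$, the reference posterior of $u\cdot\mu$ is $\mathrm N(u\cdot x,1)$. Let $\nu$ be the law of $\mu+\zeta u$, with $\zeta\sim\mathrm N(0,2)$. The two terms are $\frac12\log3-\frac13$ and $\frac12\log\frac23+\frac13$. Hence the local cost is at most $\frac12\log2$, for all $\mu$ and $m$.

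**Example 2.2. Multinomial (continued).** Take $n=1$. Let $\theta_i\sim\mathrm{Be}(\frac12,\frac12)$ under $\nu$, and hold the proportions among the other cells at their true values (arbitrary values if those cells all have probability zero). The second term vanishes, so $\gamma_i\le\log2$.

### 2.2 One prior for all quantities and parameter values

**Theorem 2.1.** *Let $\Omega$ be a locally compact separable metric space, and let $\theta_1,\theta_2,\dots$ be a finite or countable list of continuous real functions on it. Suppose that, for almost every $x$, the likelihood $p(x\mid\cdot)$ is continuous and vanishes at infinity. Let $w_i>0$ and $\sum_iw_i<1$. Then there is a proper prior $\pi$ such that*

$$
\rho_i(\pi\mid\omega)\le\log(1/w_i)+\gamma_i(\omega)\qquad\text{for every $i$ and every }\omega.
$$

*In particular, $V\le\log K+\sup_{i,\omega}\gamma_i(\omega)$ for a list of $K$ quantities.*

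The condition at infinity is vacuous for compact $\Omega$. The $q_i$ may be any Markov kernels, so the theorem also covers matching and fiducial posteriors.

*Proof.* Discard those $x$ for which the likelihood vanishes identically. Put $W=\sum w_i$, and fix a probability measure $\pi_0$ of full support. Let $\mathcal K$ consist of the measures $(1-W)\pi_0+W\sigma$, where $\sigma$ has mass at most one. This set is compact and metrizable in the vague topology.

*Step 1: reduction to finitely many constraints.* If $\pi_k\to\pi$ in $\mathcal K$, then $\int g\,p(x\mid\cdot)\,d\pi_k\to\int g\,p(x\mid\cdot)\,d\pi$ for all bounded continuous $g$. Since $p_\pi(x)>0$, the posteriors and their $\theta_i$-marginals converge weakly. Weak lower semicontinuity of KL and Fatou's lemma show that $\rho_i(\cdot\mid\omega)$ is lower semicontinuous. Hence each set

$$
F(i,\omega,\nu)=\{\pi\in\mathcal K:\ \rho_i(\pi\mid\omega)\le\log(1/w_i)+\mathrm{KL}(P_\omega\|P_\nu)+\rho_i(\nu\mid\omega)\}
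$$

is closed. A common point of all these sets, once normalized, is the required prior. By compactness it suffices to treat finitely many triples $(i_j,\omega_j,\nu_j)$, for which we may assume

$$
b_j=\mathrm{KL}(P_{\omega_j}\|P_{\nu_j})+\rho_{i_j}(\nu_j\mid\omega_j)<\infty .
$$

*Step 2: the constraints hold on average.* For a probability vector $\lambda$, put $\pi_\lambda=(1-W)\pi_0+W\sum_j\lambda_j\nu_j$. We claim that

$$
\sum_j\lambda_j\,\rho_{i_j}(\pi_\lambda\mid\omega_j)\le\sum_j\lambda_j\{b_j+\log(1/w_{i_j})\}.\tag{3}
$$

Fix $i$ with $\Lambda_i=\sum_{j:i_j=i}\lambda_j>0$. Let $\bar p_i$ and $\bar\nu_i$ be the averages of $p(\cdot\mid\omega_j)$ and $\nu_j$ over these $j$, with weights $\lambda_j/\Lambda_i$.

By the chain rule, $b_j$ is the divergence between two laws of $(x,\theta_i)$: the law $P_{\omega_j}(dx)\,q_i(d\theta_i\mid x)$, and the law generated by the prior $\nu_j$. Joint convexity, followed by the chain rule again, gives

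$$
\int\bar p_i(x)\,\kappa_i(\bar\nu_i\mid x)\,dx+\mathrm{KL}(\bar p_i\|p_{\bar\nu_i})\le\Lambda_i^{-1}\sum_{j:i_j=i}\lambda_jb_j .
$$

Since $\pi_\lambda\ge W\Lambda_i\bar\nu_i$, inequality (2) gives

$$
\kappa_i(\pi_\lambda\mid x)\le\kappa_i(\bar\nu_i\mid x)+\log\frac{p_{\pi_\lambda}(x)}{p_{\bar\nu_i}(x)}+\log\frac1{W\Lambda_i}.
$$

Under $\bar p_i$, the middle term has mean $\mathrm{KL}(\bar p_i\|p_{\bar\nu_i})-\mathrm{KL}(\bar p_i\|p_{\pi_\lambda})$, and both divergences are finite. Dropping the second, we obtain

$$
\sum_{j:i_j=i}\lambda_j\,\rho_i(\pi_\lambda\mid\omega_j)\le\sum_{j:i_j=i}\lambda_jb_j+\Lambda_i\log\frac1{W\Lambda_i}.
$$

Now sum over $i$. As the numbers $w_i/W$ sum to one, $\sum_i\Lambda_i\log\{w_i/(W\Lambda_i)\}\le0$, and (3) follows.

*Step 3: a common point.* The sets $F_j=\{\lambda:\pi_\lambda\in F(i_j,\omega_j,\nu_j)\}$ are closed. By (3), every $\lambda$ lies in some $F_j$ with $\lambda_j>0$. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed subsets of a simplex with this property have a common point. ∎

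## 3 Multinomial problem

Put $\ell=\min(n,\lfloor\log m\rfloor)$ and $x^0=(n,0,\dots,0)$. Write $(a)_k=a(a+1)\cdots(a+k-1)$, and let $\psi$ be the digamma function. We work on the closed simplex. This does not change $R$, by continuity of the sampling probabilities.

### 3.1 Dirichlet priors

**Lemma 3.1.** *Let $1\le v\le\ell$, $N=n-x_i$ and $\kappa=\kappa_i(\mathrm{Di}(v/m)\mid x)$.*

1. *If $x_i=0$, then $\kappa\le\log(m/v)+1$.*
2. *If $x_i\ge1$ and $N\ge1$, then $\kappa\le0.21+v^2/(2N)$.*
3. *If $N=0$ and $v=1$, then $\kappa\le0.83$.*

*Proof.* Put $a=v/m\le\frac12$, and define

$$
J(\alpha,\alpha')=\log\Gamma(\alpha')-\log\Gamma(\alpha)-(\alpha'-\alpha)\psi(\alpha).
$$

By Taylor's theorem, $0\le J(\alpha,\alpha')\le\frac12(\alpha'-\alpha)^2\psi'(\min(\alpha,\alpha'))$. The divergence between the two beta posteriors is

$$
\kappa=J(x_i+\tfrac12,x_i+a)+J(N+\tfrac12,N+v-a)-J(n+1,n+v).
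$$

If $x_i=0$, the first term is at most $\log\Gamma(a)\le\log(1/a)$. Convexity of $\log\Gamma$ gives

$$
\log\frac{\Gamma(n+v-a)}{\Gamma(n+v)}\le-a\,\psi(n+\tfrac12),\qquad\log\frac{\Gamma(n+1)}{\Gamma(n+\frac12)}\le\tfrac12\psi(n+1).
$$

The other two terms therefore total at most $(v-\frac12)\{\psi(n+1)-\psi(n+\frac12)\}\le v/n\le1$.

If $x_i\ge1$, the first term is at most $\psi'(1)/8<0.21$, and the last may be dropped. For $N\ge1$, bound the second using $\psi'(N+\frac12)\le1/N$. For $N=0$ and $v=1$, it is at most $\psi'(\frac12)/8<0.62$. ∎

### 3.2 A hierarchical prior

Empty cells favor a large $v$, while a cell holding nearly all the observations favors a small one. We mix over $v$, choosing the weights so that its posterior is uniform at $x^0$:

$$
\pi^o\ \propto\ \sum_{v=1}^{\ell}\frac{(v)_n}{(v/m)_n}\,\mathrm{Di}(v/m).\tag{4}
$$

**Proposition 3.1.** *For every $i$ and every $x$, $\kappa_i(\pi^o\mid x)\le\log(m/\ell)+2$.*

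*Proof.* With $a=v/m$, the posterior probability of $v$ is proportional to $h(a)=\prod_j(a)_{x_j}/(a)_n$, and

$$
\frac{d\log h}{d\log a}=\sum_j\sum_{s=0}^{x_j-1}\frac a{a+s}-\sum_{s=0}^{n-1}\frac a{a+s}.
$$

This is nonnegative because $a/(a+s)$ decreases in $s$. It is at most $N=n-x_i$, because the terms with $j=i$ cancel and the remaining $N$ positive terms are at most one. Thus the posterior probability of $v$ is nondecreasing in $v$, and is at least $\ell^{-1}(v/\ell)^N$.

If $x_i=0$, this monotonicity, convexity and Lemma 3.1 give

$$
\kappa_i\le1+\frac1\ell\sum_{v=1}^\ell\log\frac mv\le\log\frac m\ell+2 .
$$

If $x_i\ge1$, apply (2) to the component $v=\max\{1,\min(N,\ell)\}$. For $1\le N\le\ell$ we have $N\log(\ell/N)+N/2\le e^{-1/2}\ell$, and for $N>\ell$ we have $v^2/(2N)\le\ell/2$. In all cases, including $N=0$,

$$
\kappa_i\le\log\ell+0.61\,\ell+0.25 .
$$

The result follows from $\ell\le\log m$ and $2\log\ell-0.39\,\ell\le1.3$. ∎

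### 3.3 The price

**Theorem 3.1.** *For all $m\ge3$ and $n\ge1$,*

$$
\log(m/\ell)-C\le V\le\log(m/\ell)+2,\qquad \log m-2\le R(\mathrm{Di}(1/m))\le\log m+1 .
$$

*Proof.* The upper bounds come from Proposition 3.1 and Lemma 3.1. For the lower bounds, let $\pi$ have $R=R(\pi)<\infty$. Let $G$ be its posterior given $x^0$, and put $\phi=1-\theta_1$.

*Step 1: the empty cells need mass.* At $\theta=(1,0,\dots,0)$ the data equal $x^0$, so $\kappa_j(\pi\mid x^0)\le R$. For $j\ge2$, inequality (1) with $g=\log$ gives

$$
\log\mathrm E_G\theta_j\ge\psi(\tfrac12)-\psi(n+1)-R\ge-2-\log(n+1)-R .
$$

Under $\mathrm{Di}(1/m)$ we have $\mathrm E_G\theta_j=1/\{m(n+1)\}$, so that $R\ge\log m-2$. For general $\pi$, summing over $j$ gives

$$
(m-1)e^{-R-2}\le(n+1)\,\mathrm E_G\phi .\tag{5}
$$

*Step 2: the first cell limits that mass.* Let $L$ be a positive integer, and put

$$
E_0=\{n\phi\le10L\},\qquad E_1=\{n\phi\ge30L\},\qquad g=G(E_1).
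$$

Suppose $g>0$. Then $30L<n$, since $G(\phi=1)=0$. Write $\theta=(1-\phi,\phi u)$, with $u$ a probability vector, chosen arbitrarily when $\phi=0$. Let $H=G(\cdot\mid E_1)$.

For data $x=(n-N,y)$, the posterior on $\{\phi<1\}$ is proportional to $\{\phi/(1-\phi)\}^Nu^y\,dG$, where $u^y=\prod_ju_j^{y_j}$. The odds $\phi/(1-\phi)$ on $E_1$ are at least three times those on $E_0$. Therefore

$$
\pi(E_0\mid x)\le\frac{3^{-N}\int u^y\,dG}{g\int u^y\,dH}\tag{6}
$$

whenever the denominator is positive.

Draw $u$ from $H$, and generate $x$ at the parameter value $(1-L/n,\,Lu/n)$. Then $N$ is binomial with mean $L$. Given $N$, the vector $y$ has mass function $\binom Ny\int u^y\,dH$. Since $\binom Ny\int u^y\,dG$ is also a mass function, (6) and the nonnegativity of KL give

$$
\mathrm E[-\log\pi(E_0\mid x)\mid N]\ge N+\log g .
$$

A binomial distribution with integer mean has that mean as a median (Kaas and Buhrman, 1980). With Markov's inequality, this gives $\Pr(L\le N\le4L)\ge\frac14$. On this event the reference posterior mean of $n\phi$ is at most $5L$, so $q_1(E_0\mid x)\ge\frac12$. Reducing to the partition $\{E_0,E_0^c\}$ shows that

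$$
\kappa_1(\pi\mid x)\ge-q_1(E_0\mid x)\log\pi(E_0\mid x)-\log2 .
$$

Taking expectations, $R+\log2\ge(L+\log g)/8$. Hence $G(n\phi\ge30L)\le e^{8R+6-L}$ for every $L$, and so $n\,\mathrm E_G\phi\le C(R+1)$.

*Step 3.* As $\phi\le1$, inequality (5) now gives $me^{-R}\le C\min(n,R+1)$. If $R\ge\log m$ there is nothing to prove. Otherwise $\min(n,R+1)\le3\ell$, and $R\ge\log(m/\ell)-C$. ∎

For $n\ge\log m$, then, the best possible improvement on $\mathrm{Di}(1/m)$ is $\log\log m+O(1)$. Taking $n=1$ and recalling Example 2.2 shows that the coefficient of $\log K$ in Theorem 2.1 cannot be reduced.

## 4 Multi-normal means

Throughout this section, $m$ exceeds a sufficiently large absolute constant. The quantity $r=|\mu|$ has index $0$; by invariance of KL, the results apply equally to $|\mu|^2$. Its reference posterior density is $q_0(t\mid x)$, with mean $\bar r(x)$. For a unit vector $u$, we write $\kappa_u$ and $\rho_u$ for the divergence and risk of $u\cdot\mu$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

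### 4.1 The reference prior and a contaminated version

Consider

$$
\pi_\epsilon(\mu)=\int_0^\infty\prod_{i=1}^m\Big\{\mathrm N(\mu_i\mid0,\tau^2)+\frac{\epsilon}{\sqrt{1+\tau^2}}\Big\}\,d\tau .\tag{7}
$$

At $\epsilon=0$ this is proportional to $|\mu|^{1-m}$, the reference prior for $r$. For $\epsilon>0$, each mean may leave the hierarchy and receive a constant prior, in the spirit of the outlier mixtures of Box and Tiao (1968).

Expand the product, and let $T$ be the set of means that receive the constant term. With $\beta=1/(1+\tau^2)$, the posterior of $(T,\tau)$ is proper, and proportional to

$$
\beta^{m/2}\epsilon^{|T|}\prod_{i\notin T}\varphi(x_i\sqrt\beta).\tag{8}
$$

Put $s=\sum_{i\notin T}x_i^2$. Given $T$ and $x$, the density of $\beta$ is proportional to

$$
\beta^{(m-3)/2}(1-\beta)^{-1/2}e^{-\beta s/2},\qquad0<\beta<1.\tag{9}
$$

Given $(T,\beta,x)$, the means are independent. They are $\mathrm N(x_i,1)$ for $i\in T$, and $\mathrm N((1-\beta)x_i,1-\beta)$ otherwise. Direct calculation gives

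$$
M^2:=\mathrm E[r^2\mid T,\beta,x]=|x|^2-m+\beta|T|+(2-\beta)(m-\beta s).\tag{10}
$$

The Gaussian Poincaré inequality bounds the conditional variance of $r$ by one, so

$$
\mathrm E[(r-M)^2\mid T,\beta,x]\le2.\tag{11}
$$

Conditioning on $T=\emptyset$ yields the reference posterior.

**Lemma 4.1.** *Under (9), $\mathrm E|m-\beta s|\le(m-s)_++C\sqrt m$.*

*Proof.* Assume $s>0$. Put $d=m-1$, $w=\beta s$, $Y=s-w$ and $\Delta=s-d$. The density of $w$ on $(0,s)$ is proportional to $g(w)(s-w)^{-1/2}$, where $g$ is the $\chi^2_d$ density. Integrating the derivative of $w^{d/2}e^{-w/2}(s-w)^{1/2}$ gives $\mathrm E[(d-w)Y]=\mathrm Ew$, that is,

$$
\mathrm EY^2=(s-m)\,\mathrm EY+s.\tag{12}
$$

If $\Delta\le2\sqrt d$, then $(\mathrm EY)^2\le2\sqrt d\,\mathrm EY+3d$. Hence $\mathrm EY\le3\sqrt d$, and $\mathrm E|d-w|\le(d-s)_++5\sqrt d$.

If $\Delta>2\sqrt d$, Chebyshev's inequality shows that $g$ gives mass at least $\frac12$ to $\{|w-d|\le2\sqrt d\}$. The normalizing integral is thus at least $\frac12(2\Delta)^{-1/2}$. Let $I=\int|w-d|g(w)\,dw\le\sqrt{2d}$. As $g$ decreases on $[d,\infty)$, we have $g(d+\Delta/2)\le8I/\Delta^2$. Splitting the range at $d+\Delta/2$,

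$$
\int_0^s\frac{|w-d|\,g(w)}{\sqrt{s-w}}\,dw\le\frac{I}{\sqrt{\Delta/2}}+\Delta\cdot\frac{8I}{\Delta^2}\cdot\sqrt{2\Delta}.
$$

Therefore $\mathrm E|d-w|\le36I$. ∎

Write $\hat r=\sqrt{(|x|^2-m)_+}$.

**Lemma 4.2.** *The reference posterior of $r$ satisfies:*

1. $q_0(t\mid x)\le1$;
2. $\int(t-\hat r)^2q_0(t\mid x)\,dt\le C\{\sqrt m+(m-|x|^2)_+\}$;
3. $\mathrm E_\mu\int(t-|\mu|)^2q_0(t\mid x)\,dt\le C\sqrt m$ *for every* $\mu$;
4. $\bar r(x)^2\le1+\sqrt m$ *when* $0<|x|^2\le m$.

*Proof.* The reference prior is the image of Lebesgue measure for $t\in\mathbb R$ and a uniform unit vector $e$ under $\mu=te$. Given $e$ and $x$, $t$ is $\mathrm N(e\cdot x,1)$. Thus $|t|$ has density at most $2\varphi(0)<1$, which is part 1.

With $T=\emptyset$, equation (10) gives

$$
(M-\hat r)^2\le|M^2-\hat r^2|\le(m-|x|^2)_++2|m-\beta s|.
$$

Part 2 follows from (11) and Lemma 4.1.

For part 3, write $|x|^2-m=(|\mu|+z)^2+U$, where $z\sim\mathrm N(0,1)$ and $U+m\sim\chi^2_{m-1}$. Both $(m-|x|^2)_+$ and $(\hat r-\big||\mu|+z\big|)^2$ are at most $|U|$, and $\mathrm E|U|\le\sqrt{2m}$. Now apply part 2.

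For part 4, (12) with $s=|x|^2\le m$ gives $\mathrm EY\le\sqrt m$. It also gives $\mathrm E[r^2\mid x]=(\mathrm EY^2+m\,\mathrm EY)/s=1+\mathrm EY$. ∎

### 4.2 Lower bounds for every prior

For any prior $\pi$, let $\Psi(x)=\log\int e^{x\cdot\mu-|\mu|^2/2}\,\pi(d\mu)$. This function is convex and finite almost everywhere, hence finite everywhere. Also,

$$
\Psi(y)-\Psi(x)=\log\mathrm E_\pi[e^{(y-x)\cdot\mu}\mid x].
$$

Apply (1) first to $u\cdot\mu$, and then to $r$, using $(y-x)\cdot\mu\ge-|y-x|\,r$. This gives

$$
\Psi(x+hu)-\Psi(x)\ge h\,u\cdot x-\kappa_u(\pi\mid x),\tag{13}
$$

$$
\Psi(y)-\Psi(x)\ge-|y-x|\,\bar r(x)-\kappa_0(\pi\mid x).\tag{14}
$$

Adding such inequalities around a closed path removes $\Psi$.

**Proposition 4.1.** *If the quantities of interest include $r$ and some $u\cdot\mu$, then every prior has $R(\pi)\ge\sqrt m/600$.*

*Proof.* Move from $x$ to $x+hu$ by (13), and return by (14):

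$$
\kappa_u(\pi\mid x)+\kappa_0(\pi\mid x+hu)\ge h\{u\cdot x-\bar r(x+hu)\}.
$$

Take $h=\frac14m^{1/4}$ and $x\sim\mathrm N(5hu,I_m)$. The left side is nonnegative, with mean at most $2R(\pi)$. On the event $|x+hu|^2\le m$, part 4 of Lemma 4.2 makes the right side at least $(\frac1{16}+o_P(1))\sqrt m$.

Since $(|x+hu|^2-m)/\sqrt m$ converges in law to $\mathrm N(\frac94,2)$, the probability of this event tends to $\Phi(-9/\sqrt{32})>0.055$. None of these limits involves $\pi$, and $0.055/32>1/600$. ∎

With many directions, the path need only close in distribution, and the return can be shorter than the outward step.

**Proposition 4.2.** *There is a constant $C_0$ with the following property. Let $C_0\sqrt m\le d\le m$, and let $\mathcal U$ be a finite $10^{-3}$-net of the unit sphere of $\mathbb R^d\subset\mathbb R^m$. If the quantities include $r$ and $u\cdot\mu$ for all $u\in\mathcal U$, then every prior has $R(\pi)\ge d/120$.*

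*Proof.* Assume $R(\pi)<\infty$. Let $v$ be uniform on that sphere, let $u\in\mathcal U$ be nearest to $v$, and let $Z\sim\mathrm N(0,I_m)$ be independent of $v$. With $a=\sqrt d$, put

$$
X=au+Z,\quad X'=1.2au+Z,\qquad Y=av+Z,\quad Y'=1.2av+Z.
$$

Let $\Pi$ be the projection onto $\mathbb R^d$. By rotation invariance, rescaling $\Pi Y'$ to have length $|\Pi Y|$ turns $Y'$ into a vector distributed as $Y$. The displacement is at most $0.2a$. By the law of large numbers it equals $(\sqrt{2.44}-\sqrt2+o_P(1))a$.

The triangle inequality now bounds the quadratic Wasserstein distance between the laws of $X$ and $X'$ by

$$
(\sqrt{2.44}-\sqrt2+0.0022+o(1))\,a\le0.151a .
$$

On an enlarged probability space there is therefore an $X''$, distributed as $X$, with $\mathrm E|X''-X'|^2\le(0.151a)^2$. By part 3 of Lemma 4.2, $\mathrm E\,\bar r(X')^2\le(1.21a)^2$ if $C_0$ is large enough.

From (13) and (14),

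$$
\Psi(X'')-\Psi(X)\ge0.2a\,u\cdot X-|X''-X'|\,\bar r(X')-\kappa_u(\pi\mid X)-\kappa_0(\pi\mid X').
$$

The right side is integrable, with mean at least $(0.2-0.151\times1.21)d-2R(\pi)$. The left side thus has integrable negative part. If $\Psi$ is truncated to $[-k,k]$, the left side has mean zero and its negative part does not increase. By Fatou's lemma its untruncated mean is at most zero. Hence $2R(\pi)\ge0.017d$. ∎

**Corollary 4.1.** *In Example 1.2, every spherically symmetric prior has $R(\pi)\ge m/120$.*

*Proof.* For such a prior, $\sup_\mu\rho_u(\pi\mid\mu)$ does not depend on $u$. Adding a net of directions therefore leaves $R(\pi)$ unchanged. Take $d=m$ in Proposition 4.2. ∎

The corollary covers the constant prior, the reference prior for $r$, and the hierarchical prior recommended by BBS. It is a quantitative form of the observations of Stein and Efron.

### 4.3 The price

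**Theorem 4.1.** *Let the quantities be $r$ and $u_1\cdot\mu,\dots,u_K\cdot\mu$, where $K\ge1$. There is a proper prior with*

$$
\rho_0(\pi\mid\mu)\le C\sqrt m,\qquad\rho_{u_k}(\pi\mid\mu)\le\log(3\sqrt2\,K)\qquad\text{for all $\mu$ and }k.
$$

*Consequently $\sqrt m/600\le V\le\log K+C\sqrt m$. For each $K\le e^m$, the directions can be chosen so that $V\ge c(\sqrt m+\log K)$.*

*Proof.* We first bound the local cost of $r$. Write $\mu=|\mu|e$ with $|e|=1$, and let $\nu$ be the law of $\mu+\zeta e$, with $\zeta\sim\mathrm N(0,1)$. Then $\mathrm{KL}(P_\mu\|P_\nu)=\frac12\log2-\frac14$.

With $z=e\cdot(x-\mu)$, the posterior of $|\mu|+\zeta$ is $\mathrm N(|\mu|+z/2,\frac12)$. The posterior density of $r$ at $t>0$ is thus at least $\frac12\exp\{-(t-|\mu|-z/2)^2\}$. Parts 1 and 3 of Lemma 4.2 give $\gamma_0(\mu)\le C\sqrt m$.

The upper bounds now follow from Theorem 2.1 and Example 2.1, with weight $\frac13$ for $r$ and $1/(3K)$ for each direction. The first lower bound is Proposition 4.1.

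For the last claim, let $d=\lfloor(\log K)/9\rfloor$. If $d<C_0\sqrt m$, Proposition 4.1 suffices. Otherwise, a standard volume argument gives a $10^{-3}$-net with at most $3000^d\le K$ points. Include it among the directions and apply Proposition 4.2. ∎

### 4.4 An explicit overall prior

For the quantities of Example 1.2, a very small contamination in (7) attains the optimal order.

**Theorem 4.2.** *Let $\pi^o$ be the prior (7) with $\epsilon=e^{-\sqrt m}$. Then $\kappa_i(\pi^o\mid x)\le\sqrt m$ for $1\le i\le m$ and all $x$, and $\rho_0(\pi^o\mid\mu)\le C\sqrt m$ for all $\mu$.*

*Proof.* By (8),

$$
\Pr(i\in T\mid\tau,x)=\frac{\epsilon}{\epsilon+\varphi(x_i\sqrt\beta)}\ge\epsilon .\tag{15}
$$

Given $i\in T$, the posterior of $\mu_i$ is its reference posterior, so (2) proves the first claim.

For the second, define

$$
L=\{i:x_i^2\ge\sqrt m\},\qquad D=\Big\{\sum_{i\notin L}(1-x_i^2)\Big\}_+,\qquad\delta^2=\sqrt m+D .
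$$

We show that $\kappa_0(\pi^o\mid x)\le C\delta^2$ for every $x$, and then that $\mathrm E_\mu D\le C\sqrt m$.

*Step 1: the means that leave the hierarchy.* For $i\notin L$, the probability in (15) is at most $3e^{-\sqrt m/2}$. Hence $\Pr(T\subset L\mid x)\ge\frac12$. By (2) and convexity, it suffices to bound the divergence conditionally on each $T\subset L$. It is zero for $T=\emptyset$, so fix $T\subset L$ with $k=|T|\ge1$.

Since $|x|^2-m\ge|L|(\sqrt m-1)-D$, we have $(m-|x|^2)_+\le D$ and $k\le2(\hat r+\delta)^2/\sqrt m$. Taking weighted geometric means of the latter bound and $k\le m$ gives

$$
k\le2\delta(\hat r+\delta),\qquad k\le2(\hat r+\delta)^{4/3}.\tag{16}
$$

The same bounds hold for $|L|$. Also $(m-s)_+\le|L|+D$. Equation (10) and Lemma 4.1 therefore give

$$
\mathrm E[\,|M^2-\hat r^2|\mid T,x]\le C\delta(\hat r+\delta).
$$

A bound $|M^2-\hat r^2|\le C\delta(\hat r+\delta)$ implies $|M-\hat r|\le C\delta$, as one sees by treating $\hat r\ge\delta$ and $\hat r<\delta$ separately. By Markov's inequality and (11), the event $|r-\hat r|\le C\delta$ has conditional probability at least $0.9$.

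The event $r\ge\sqrt k\,(m^{1/4}-4)$ also has conditional probability at least $0.9$. Indeed, $r\ge|x_T|-|\mu_T-x_T|$, where $|x_T|\ge\sqrt k\,m^{1/4}$ and $|\mu_T-x_T|^2\sim\chi^2_k$.

*Step 2: the density along a ray.* Condition further on $e=\mu/r$ and $\xi=\tau/r$. Since $d\mu\,d\tau=r^m\,dr\,de\,d\xi$, the conditional posterior density of $r$ is

$$
f(t)\propto\exp\{k\chi(t)-\tfrac12(t-y)^2\},\qquad y=e\cdot x,\quad\chi(t)=\log t-\tfrac12\log(1+\xi^2t^2).
$$

Here $\chi'$ is decreasing, and $0<\chi'(t)\le1/t$. Thus $(\log f)''\le-1$, and the mode $r_*$ satisfies

$$
0\le r_*-y\le k/r_*,\qquad f(r_*)\ge\varphi(0),\qquad\int(t-r_*)^2f\le-\int(t-r_*)f'=1 .
$$

In particular, $|r-r_*|\le4$ with probability at least $0.9$. Combining this with Step 1, there is a set of $(e,\xi)$, of conditional probability at least $\frac12$, on which

$$
|r_*-\hat r|\le C\delta,\qquad r_*\ge\tfrac12\sqrt k\,m^{1/4}.
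$$

On this set $k/r_*\le2m^{1/4}$, so $|y-\hat r|\le C\delta$ as well. Comparing $f(t)$ with $f(r_*)$ gives

$$
-\log f(t)\le C\delta^2+(t-\hat r)^2+k\log^+(B/t),\tag{17}
$$

where $B=\hat r+C\delta$, with $C\ge1$.

*Step 3: integration against the reference posterior.* By (2), convexity and $q_0\le1$, it suffices to bound the $q_0$-mean of (17). Part 2 of Lemma 4.2 shows that both $(t-\hat r)^2$ and $(t-B)^2$ have mean at most $C\delta^2$.

For $t\ge B/2$ we have $\log^+(B/t)\le2|t-B|/B$. By the first bound in (16), this range contributes at most $Ck\delta/B\le C\delta^2$ to the last term of (17).

The range $t<B/2$ has probability at most $C\delta^2/B^2$. Split it at $B^{-2}$, and use $q_0\le1$ on the lower part:

$$
\int_0^{B/2}\log(B/t)\,q_0(t\mid x)\,dt\le\frac{C\delta^2\log B}{B^2}+\int_0^{B^{-2}}\log(B/t)\,dt\le\frac{C\delta^2(1+\log B)}{B^2}.
$$

As $k\le2B^{4/3}$, this range also contributes at most $C\delta^2$. Hence $\kappa_0(\pi^o\mid x)\le C(\sqrt m+D)$.

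*Step 4: the sampling expectation.* Let $I=\{i:|\mu_i|\le\frac12m^{1/4}\}$, where $\mu$ is now the true value. The event $\max_i|x_i-\mu_i|\le\frac12m^{1/4}-1$ fails with probability at most $1/m$, and always $D\le m$.

On that event, $I$ is disjoint from $L$, and $|x_i|>1$ for $i\notin I$. Hence $D\le\{\sum_{i\in I}(1-x_i^2)\}_+$. Since $\sum_{i\in I}x_i^2$ is stochastically at least $\chi^2_{|I|}$, we conclude that $\mathrm E_\mu D\le\sqrt{2m}+1$. ∎

## 5 Discussion

A long list of quantities is not in itself a serious obstacle to an overall prior. Its length enters Theorem 2.1 only logarithmically, and the dimension of the model enters only through the local costs. For a list of polynomial length, a price larger than logarithmic requires some quantity to have a large local cost.

The norm of a normal mean vector is such a quantity. Its reference posterior depends on the data only through $|x|$. When one mean is of order $m^{1/4}$, that posterior can place much of its mass below the evident size of that single mean, and no joint posterior can agree with both marginals. The multinomial conflict is milder: each empty cell asks for probability of order $1/n$, and there is not enough for all of them.

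The two recommendations of BBS thus fare differently in the worst case. The prior $\mathrm{Di}(1/m)$ is first-order optimal among all priors, uniformly in the sample size. The normal hierarchical prior misses the optimum by a factor of order at least $\sqrt m$. No change of hyperprior can repair this, but allowing individual means to leave the hierarchy does.

The results have limits. The prior of Theorem 2.1 is not explicit and, like (4), may depend on the sample size. The normal results determine orders of growth, and their constants are too crude to guide practice at moderate $m$. Finally, the divergence used by BBS penalizes an overall posterior for excluding values that a reference posterior supports, even when other features of the data justify excluding them. The price therefore measures disagreement with reference analysis, which need not mean inaccuracy about the true parameter.
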